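# Estimating the efficiency of thinning from a thinned Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owen (2017) shows that keeping every $k$'th value from a Markov chain can improve statistical efficiency when the function of interest is costly. His efficiency formula involves autocorrelations at lags that a thinned run never observes. We ask how well that run can estimate its own efficiency. For a reversible chain with spectrum in $[0,r]$ it can do so consistently, but very slowly. Apart from a known cost factor, the minimax error from $n$ retained values is asymptotic to $2r\beta(2/k)(K'/\log n)^{2/k}$, where $\beta$ is Bernstein's constant from polynomial approximation and $K'$ is a complete elliptic integral. For very large $k$, the minimax error in the fraction of the effective sample size that was retained is asymptotic to $1/(2\log\log n)$. A single confidence interval has the optimal worst case length and also has length $O(n^{-1/2})$ when the autocorrelations are exactly AR(1). We also find the minimax rate for the unthinned autocorrelation time under every periodic evaluation schedule that misses a lag, with or without negative eigenvalues.

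## 1 Introduction

Often the only record of a Markov chain simulation is the value of some function at every $k$'th step. Someone holding that record may want to know whether $k$ was well chosen, or how much accuracy was discarded.

Geyer (1992) shows that thinning a reversible chain of fixed length increases variance. Owen (2017) charges one unit per transition and $\theta$ units per function evaluation, and finds that thinning can then be much more efficient. To compute the gain he needs all of the autocorrelations. Under an AR(1) model they follow from the one at lag $k$. For a general stationary sequence they are lost: a moving average of order one looks like white noise after any thinning.

Reversible chains are an intermediate case. Their autocorrelations are the moments of a probability measure, and when that measure lives on $[0,1]$ every $k$'th moment is enough to determine it. This is the mechanism by which reversibility removes aliasing in Hansen and Scheinkman (1995). Berg and Song (2023) use the moment representation to estimate the asymptotic variance of the chain that was actually observed. Gobet, Hoffmann and Reiß (2004) get polynomial rates for recovering a scalar diffusion from widely spaced observations. Brown and Grabovsky (2024) study completely monotone functions known approximately on an interval, and find a power law for extrapolation to the right and no stability to the left. We know of no earlier rate for the efficiency of thinning, or for the unthinned autocorrelation time, based on thinned output.

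This paper finds the rate and the exact constant. The rate is $(\log n)^{-2/k}$, even when the spectral gap is known. Following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), we pair a best polynomial approximation with two measures whose moments agree. Cai and Low obtained Bernstein's constant that way for the $\ell_1$ norm of a normal mean. Here all lags carry information, and ordinary moments do not give matching bounds. After a conformal change of variable there is a sharp cutoff: the data determine a certain multiple of $\log n$ moments, and cannot separate measures that agree on slightly more.

Section 2 sets up the problem and Section 3 proves the cutoff. Section 4 has the main results, for fixed and for growing $k$. Section 5 shows that an exact AR(1) model permits accurate inference without being assumed, while an arbitrarily close approximation to one need not. Section 6 treats uneven schedules and negative eigenvalues. Section 7 discusses stored states and some limitations.

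For practice, the results say that a long thinned run is a poor substitute for a few closely spaced evaluations. Occasional runs of $k$ consecutive evaluations, at an arbitrarily small fraction of the cost, restore nearly the $n^{-1/2}$ rate.

## 2 Efficiency and its estimation

Let $x_t$ be a stationary reversible Markov chain with kernel $P$, and let $y_t=f(x_t)$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We call $(P,f)$ a sampler. We suppose that $\mathbb E(y_t-\mu)^4\le\kappa\sigma^4$ for a fixed $\kappa\ge3$.

For $0<r<1$, let $\mathcal C_r$ contain the samplers for which the spectrum of $P$ on mean zero functions lies in $[-r,r]$. Let $\mathcal C_r^+$ contain those for which it lies in $[0,r]$. Nonnegative spectrum holds for lazy chains, and for random scan Gibbs, hit-and-run and slice samplers (Rudolf and Ullrich, 2013).

The spectral theorem gives a probability measure $\nu$ on the spectrum with $\rho_\ell=\mathrm{cor}(y_t,y_{t+\ell})=\int\lambda^\ell\,d\nu$. The autocorrelation time after thinning by $j$ is
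$$\tau_j=1+2\sum_{\ell\ge1}\rho_{j\ell}=\int\frac{1+\lambda^j}{1-\lambda^j}\,d\nu(\lambda).$$
In $\mathcal C_r^+$ we have $\tau_j\ge1$. Owen's efficiency of factor $k$ relative to factor $j$ is
$$\mathrm{eff}(k,j)=\frac{j+\theta}{k+\theta}\,Q_j,\qquad Q_j=\frac{\tau_j}{\tau_k},$$
and $\mathrm{eff}(k)=\mathrm{eff}(k,1)$. The cost $\theta$ is known, so the problem is to estimate $Q_j$. We study
$$M_n(j,k,r)=\inf_{\hat Q}\,\sup_{\mathcal C_r^+}\,\mathbb E|\hat Q-Q_j|,$$
where $\hat Q$ is any function of $y_k,y_{2k},\dots,y_{nk}$.

Put $a=r^k$. In this section and the next, constants depend only on $a$, $\kappa$ and a tolerance $\epsilon$. In particular they do not otherwise depend on $k$.

**Lemma 1.** *There are estimates $\hat\rho_{k\ell}$ with $\mathbb E|\hat\rho_{k\ell}-\rho_{k\ell}|\le C\sqrt{\ell/n}$ for all $\ell\ge0$ and all samplers in $\mathcal C_r$.*

*Proof.* Take $\hat\rho_0=1$, and $\hat\rho_{k\ell}=0$ for $\ell>n/2$. Otherwise let $V$ be the average of the $n-\ell$ terms $(y_{k(i+\ell)}-y_{ki})^2/2$. Let $\hat\rho_{k\ell}$ be $1-V/s^2$ truncated to $[-1,1]$, where $s^2$ is the sample variance, or $0$ if $s^2=0$. We may suppose that $\mu=0$ and $\sigma=1$.

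Each term of $V$ has mean $1-\rho_{k\ell}$ and variance at most $4\kappa$. By the Markov property, terms $h\ge\ell$ apart have correlation at most $a^{h-\ell}$. Hence $\mathrm{var}(V)\le C\ell/n$, and similarly $\mathbb E|s^2-1|\le Cn^{-1/2}$. Considering $s^2\ge1/2$ and $s^2<1/2$ separately gives $|\hat\rho_{k\ell}-\rho_{k\ell}|\le2|V-\mathbb EV|+4|s^2-1|$. ∎

Every discrete measure $\nu=\sum_iw_i\delta_{\lambda_i}$ on $[-r,r]$ comes from a sampler. Run independent Gaussian AR(1) chains $z_{i,t}$ with unit variance and parameters $\lambda_i$, and put $y_t=\sum_i\sqrt{w_i}\,z_{i,t}$. Products of Hermite polynomials form an eigenbasis, and the eigenvalues are products of the $\lambda_i$. This *Gaussian sampler* is therefore in $\mathcal C_r$, and it is in $\mathcal C_r^+$ when all $\lambda_i\ge0$.

We use $\Delta$ for the difference in a quantity between two samplers.

**Lemma 2.** *For two Gaussian samplers, the total variation distance between the laws of $(y_k,\dots,y_{nk})$ satisfies $\mathrm{TV}\le C\sqrt n\sum_{\ell\ge1}|\Delta\rho_{k\ell}|$.*

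*Proof.* Both thinned spectral densities are mixtures of Poisson kernels. So the covariance matrices $\Sigma_0,\Sigma_1$ have eigenvalues at least $b=(1-a)/(1+a)$. The two Kullback–Leibler divergences sum to
$$\tfrac12\mathrm{tr}\bigl(\Sigma_0^{-1}(\Delta\Sigma)\Sigma_1^{-1}(\Delta\Sigma)\bigr)\le\frac{\|\Delta\Sigma\|_F^2}{2b^2}\le\frac n{b^2}\sum_{\ell\ge1}(\Delta\rho_{k\ell})^2.$$
Now apply Pinsker's inequality. ∎

We combine Lemma 2 with Le Cam's two point bound: any estimate of a quantity $Q$ has expected absolute error at least $|\Delta Q|(1-\mathrm{TV})/2$ under one of the two samplers.

## 3 A change of variable

Write $\|g\|$ for the supremum norm on $[0,1]$, and $E_m(g)$ for the distance in that norm from $g$ to the polynomials of degree at most $m$. The set
$$\Omega_s=\{\sin^2(\omega/2):|\mathrm{Im}\,\omega|<s\}$$
is the interior of an ellipse with foci $0$ and $1$. We use two inequalities of Bernstein (see DeVore and Lorentz, 1993). For a polynomial $p$ of degree at most $m$, and for $g$ analytic in $\Omega_s$,
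$$\sup_{\Omega_s}|p|\le e^{sm}\|p\|,\qquad E_m(g)\le\frac{2e^{-sm}}{e^s-1}\sup_{\Omega_s}|g|.\tag{1}$$

Let $K(a)=\int_0^{\pi/2}(1-a^2\sin^2u)^{-1/2}\,du$, and put
$$K=K(a),\qquad K'=K\bigl(\sqrt{1-a^2}\bigr),\qquad L=\frac{\pi K'}{2K},\qquad m_n=\frac{\log n}{2L}.$$
With $\mathrm{sn}$ the Jacobi function of modulus $a$, define $\varphi$ by
$$\varphi\bigl(\sin^2(\omega/2)\bigr)=a\,\mathrm{sn}^2(K\omega/\pi).$$
This is a form of Schwarz's map from an ellipse to a disk (Nehari, 1952).

The function $\mathrm{sn}^2$ is even and elliptic of order two, with periods $2K$ and $2\mathrm iK'$ and a double pole at $\mathrm iK'$. Its absolute value is $1/a$ on the lines with imaginary part $\pm K'/2$. It follows that $\varphi$ is analytic and one to one on $\Omega_{2L}$ and maps $\Omega_L$ onto the unit disk. It maps $[0,1]$ onto $[0,a]$ with $\varphi'>0$, and
$$\varphi(0)=0,\qquad\varphi'(0)=a(2K/\pi)^2.$$

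Let $\psi=\varphi^{-1}$. We describe a measure $\nu$ on $[0,r]$ by the law $\xi$ of $t=\psi(\lambda^k)$, which can be any probability measure on $[0,1]$. With $\alpha=j/k$,
$$\rho_{k\ell}=\int\varphi^\ell\,d\xi,\qquad\tau_j=\int G\,d\xi,\qquad G=\frac{1+\varphi^\alpha}{1-\varphi^\alpha}.$$
The next lemma shows that the data reveal about $m_n$ moments of $\xi$.

**Lemma 3.** *Let $0<\epsilon<1$.*

*(a) There is an $R>1$ with this property. If $p$ has degree at most $(1-\epsilon)m_n$, then $\int p\,d\xi=\sum_{\ell\ge0}c_\ell\rho_{k\ell}$ for all $\xi$, where $|c_\ell|\le\|p\|\,n^{(1-\epsilon^2)/2}R^{-\ell}$.*

*(b) If $\xi_0$ and $\xi_1$ have equal moments through order $m\ge(1+\epsilon)m_n$, then $\sum_{\ell\ge1}|\Delta\rho_{k\ell}|=o(n^{-1/2})$, uniformly over such pairs.*

*Proof.* For (a) take $s=(1+\epsilon)L$. The open set $\varphi(\Omega_s)$ contains the closed unit disk, and so it contains a closed disk of some radius $R>1$. On that disk $|p\circ\psi|\le\|p\|n^{(1-\epsilon^2)/2}$ by (1). Let $c_\ell$ be the Taylor coefficients of $p\circ\psi$ and apply Cauchy's estimate.

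For (b) take $s=L/\sqrt{1+\epsilon}$. Then $|\varphi|\le b$ on $\Omega_s$ for some $b<1$. By (1),
$$|\Delta\rho_{k\ell}|\le2E_m(\varphi^\ell)\le Cb^\ell n^{-\sqrt{1+\epsilon}/2}.$$
Summing over $\ell$ completes the proof. ∎

**Proposition 1.** *If $m\le(1-\epsilon)m_n$, then*
$$M_n\le E_m(G)+C\|G\|n^{-\epsilon^2/3}.\tag{2}$$
*Suppose instead that for each $n$ the discrete measures $\xi_0,\xi_1$ have equal moments through order $m\ge(1+\epsilon)m_n$, and that $\int t\,d\xi_1\to0$. Then*
$$M_n\ge\bigl(\tfrac12-o(1)\bigr)\Bigl|\int G\,d(\xi_1-\xi_0)\Bigr|-\|G\|\,o(n^{-1/2}).\tag{3}$$

*Proof.* Let $p$ be a best approximation to $G$, so that $\|p\|\le2\|G\|$. Put $\hat\tau_j=\sum_\ell c_\ell\hat\rho_{k\ell}$. By Lemmas 1 and 3(a), its expected error is at most $E_m(G)+C\|G\|n^{-\epsilon^2/2}$.

Let $\hat\tau_k=1+2\sum\hat\rho_{k\ell}$, summed over $1\le\ell\le\log n/\log(1/a)$. Its expected error is $O(n^{-1/2}(\log n)^{3/2})$. The estimate $\hat Q=\hat\tau_j/\max(1,\hat\tau_k)$ has error at most $|\hat\tau_j-\tau_j|+\|G\||\hat\tau_k-\tau_k|$, which gives (2).

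For (3) use the Gaussian samplers for $\xi_0$ and $\xi_1$. Lemmas 2 and 3(b) give $\mathrm{TV}\to0$ and $\Delta\tau_k=o(n^{-1/2})$. Also
$$|\Delta Q_j|\ge|\Delta\tau_j|/\tau_k(\xi_1)-\|G\|\,|\Delta\tau_k|,\tag{4}$$
and $\tau_k(\xi_1)\le1+C\int t\,d\xi_1\to1$. The two point bound finishes the proof. ∎

## 4 Minimax error

### 4.1 Fixed thinning factors

Let $s>0$ not be an even integer. Bernstein (1938) proved that the error of best uniform approximation to $|x|^s$ on $[-1,1]$ by polynomials of degree $m$ is asymptotic to $\beta(s)m^{-s}$, with $0<\beta(s)<\infty$. Substituting $t=x^2$ gives
$$E_m(t^\alpha)\sim\beta(2\alpha)(2m)^{-2\alpha}\tag{5}$$
for noninteger $\alpha>0$.

If $k$ divides $j$, then the data contain a run thinned by $j$. The following theorem covers every other comparison.

**Theorem 1.** *Let $k\ge2$, $0<r<1$, and let $j\ge1$ not be a multiple of $k$. With $K'=K(\sqrt{1-r^{2k}})$, as $n\to\infty$,*
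$$M_n(j,k,r)\sim2\,r^j\,\beta\Bigl(\frac{2j}k\Bigr)\Bigl(\frac{K'}{\log n}\Bigr)^{2j/k}.$$

*Proof.* We first isolate the singularity of $G$ at $0$. We have
$$G=-1+\frac2{1-\varphi^j}\sum_{i=0}^{k-1}\varphi^{i\alpha},$$
and $\varphi(t)/t$ is analytic near $[0,1]$ and positive on it. Therefore
$$G(t)=2\varphi'(0)^\alpha t^\alpha+H(t),$$
where $H$ is a finite sum of terms $t^\gamma A(t)$ with $A$ analytic near $[0,1]$ and either $\gamma=0$ or $\gamma>\alpha$. Approximate each factor with degree $\lfloor m/2\rfloor$ and multiply. By (1) and (5), $E_m(H)=o(m^{-2\alpha})$.

Because $2m_n=2K\log n/(\pi K')$, the claimed expression equals $2\varphi'(0)^\alpha\beta(2\alpha)(2m_n)^{-2\alpha}$. The upper bound follows from (2) and (5) with $m=\lfloor(1-\epsilon)m_n\rfloor$, on letting $\epsilon\to0$.

For the lower bound let $m=\lceil(1+\epsilon)m_n\rceil$. The dual form of the Chebyshev alternation theorem gives finitely supported probability measures $\xi_0,\xi_1$ with equal moments through order $m$ and $\int t^\alpha\,d(\xi_1-\xi_0)=2E_m(t^\alpha)$. Then
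$$\int G\,d(\xi_1-\xi_0)\sim4\varphi'(0)^\alpha E_m(t^\alpha).\tag{6}$$
The result will follow from (3) once we show that both measures concentrate at $0$.

Fix an integer $s>4\alpha$. Put $d=\lceil\sqrt m\rceil$, $N=m-sd$ and
$$w(t)=1-\bigl(1-(1-t)^d\bigr)^s\in[0,1].$$
Let $p_1$ be a best approximation of degree $N$ to $t^\alpha$, and let $p_2$ be the Taylor polynomial of degree $N$ for $t^\alpha$ at $t=1$. The binomial coefficients $\binom\alpha i$ are absolutely summable, so $|t^\alpha-p_2|\le C(1-t)^N$. Hence
$$(1-w)\,|t^\alpha-p_2|\le C(dt)^s(1-t)^N\le C(ds/N)^s=o(m^{-2\alpha}).$$
The polynomial $p=wp_1+(1-w)p_2$ has degree at most $m$, and so
$$2E_m(t^\alpha)=\int(t^\alpha-p)\,d(\xi_1-\xi_0)\le E_N(t^\alpha)\int w\,d(\xi_0+\xi_1)+o(m^{-2\alpha}).$$
By (5), $E_N(t^\alpha)/E_m(t^\alpha)\to1$. This forces $\int w\,d\xi_i\to1$ for $i=0,1$. Since $w\to0$ uniformly on $[t_0,1]$ for every $t_0>0$, both measures converge weakly to $\delta_0$. ∎

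Varga and Carpenter (1985) computed $\beta(1)=0.280169\ldots$. So after discarding just every second value, the minimax error in $Q_1$ is asymptotically about $0.5603\,rK'/\log n$.

The least favorable chains in Theorem 1 are nearly independent. The same rate applies where the decision to thin is in doubt.

**Proposition 2.** *Suppose that $\theta$ is large enough for $\mathrm{eff}(k)>1$ to hold when $\rho_\ell=r^\ell$. Then for some $c>0$ and all large $n$ there are two samplers in $\mathcal C_r^+$, one with $\mathrm{eff}(k)\ge1+c(\log n)^{-2/k}$ and one with $\mathrm{eff}(k)\le1-c(\log n)^{-2/k}$, for which $\mathrm{TV}\to0$.*

*Proof.* Let $\nu_0,\nu_1$ correspond to the measures in (6) with $j=1$. Take the Gaussian samplers for $v\delta_r+(1-v)\nu_i$. At $v=0$ both efficiencies tend to $(1+\theta)/(k+\theta)<1$. At $v=1$ they equal a fixed number above $1$. They are Lipschitz in $v$, uniformly in $n$. So their average equals $1$ at some $v$ bounded away from $1$. At that $v$, (4) and (6) give the separation, and Lemmas 2 and 3(b) give $\mathrm{TV}\to0$. ∎

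### 4.2 Large thinning factors

Owen's optimal factors run into the thousands for slowly mixing chains. To describe that setting we let $k\to\infty$ while holding fixed the bound $a=r^k$ on the correlation between retained values.

**Theorem 2.** *Fix $0<a<1$ and let $k=k_n\to\infty$ at any rate. Then*
$$M_n(1,k,a^{1/k})\sim\frac1{(\log n)^{2/k}-1}.$$

*Proof.* Here $G=1+2F$, where $F=h\circ\varphi$ and $h(x)=x^{1/k}/(1-x^{1/k})$. The inequality $1/(1-e^{-u})\le1+1/u$ gives
$$0<\frac{xh'(x)}{h(x)}\le\frac1k+\frac1{\log(1/x)}.$$
So $e(t)=tF'(t)/F(t)$ is bounded on $(0,1]$ uniformly in $k$, and it tends to zero as $t\to0$ and $k\to\infty$.

Put $b_n=F(m_n^{-2})$. Integrating these logarithmic derivatives shows that, for every fixed $c>0$,
$$F(cm_n^{-2})\sim b_n\sim h\bigl((\log n)^{-2}\bigr)=\frac1{(\log n)^{2/k}-1}.\tag{7}$$
It also shows that, for large $n$,
$$F(t)\le Cb_n\max(1,m_n^2t)^{1/4},\qquad0\le t\le1.\tag{8}$$
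Since $F(1)\ge a/(1-a)$, we get $\|G\|\le CF(1)\le Cm_n^{1/2}b_n$. The last terms in (2) and (3) are therefore $o(b_n)$. We use both bounds with $\epsilon=1/2$.

For the upper bound let $m=\lfloor m_n/2\rfloor$ and $\tilde F(t)=F(\max(t,m_n^{-2}))$. By (8), the even periodic function $\tilde F(\sin^2(\omega/2))$ has Lipschitz constant at most
$$\sup_{t\ge m_n^{-2}}\sqrt t\,F'(t)\le Cm_nb_n\sup_{t\ge m_n^{-2}}e(t)(m_n^2t)^{-1/4}=o(m_nb_n).$$
The last step follows by treating $t\le1/m_n$ and $t>1/m_n$ separately. Jackson's theorem bounds the error of trigonometric approximation of degree $m$ by a multiple of the Lipschitz constant divided by $m$. Thus $E_m(\tilde F)=o(b_n)$. Also $0\le\tilde F-F\le b_n$, so this difference is within $b_n/2$ of a constant. Hence $E_m(G)=2E_m(F)\le(1+o(1))b_n$.

For the lower bound let $m=\lceil2m_n\rceil$, fix an integer $A\ge2$, and put $N=Am$ and $J=N-m$. The Fejér kernel
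$$W(\omega)=\frac{\sin^2(J\omega/2)}{J\sin^2(\omega/2)}$$
is a trigonometric polynomial with degree $J-1$ and mean $1$. For $i=0,1$, let $\xi_i$ place mass $W(\omega)/N$ at $t=\sin^2(\omega/2)$, for each of the $N$ points $\omega=(2\ell+i)\pi/N$ modulo $2\pi$.

Both grids integrate trigonometric polynomials of degree below $N$ exactly. So $\xi_0$ and $\xi_1$ are probability measures with equal moments through order $m$. Moreover $\int t\,d\xi_1\le1/J\to0$.

The measure $\xi_1$ lives on $t\ge\sin^2(\pi/(2N))\ge N^{-2}$. By (7), $\int F\,d\xi_1\ge(1-o(1))b_n$.

Under $\xi_0$, the point with $\ell=0$ contributes nothing because $F(0)=0$. A point with $0<|\ell|\le N/2$ has $t\le\ell^2/m_n^2$ and mass
$$\frac{\sin^2(\pi\ell/A)}{NJ\sin^2(\pi\ell/N)}\le\frac{\sin^2(\pi\ell/A)}{2\ell^2}.$$
By (8),
$$\int F\,d\xi_0\le Cb_n\sum_{\ell\ge1}\ell^{-3/2}\sin^2(\pi\ell/A),$$
with $C$ independent of $A$. The sum tends to zero as $A\to\infty$. Now (3) gives $\liminf M_n/b_n\ge1$. ∎

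The ratio $Q_1/k=\tau_1/(k\tau_k)$ is the fraction of the effective sample size that survives thinning. If $k/\log\log n\to\infty$, then Theorem 2 shows that its minimax error is asymptotic to
$$\frac1{2\log\log n}.$$
This expression is $0.26$ at $n=10^3$, $0.19$ at $n=10^6$ and $0.15$ at $n=10^{12}$. These numbers only illustrate the leading term and are not finite sample bounds.

## 5 Nearly autoregressive chains

One might hope to do better when the data look autoregressive. We examine this using confidence intervals that must remain valid over all of $\mathcal C_r^+$. Fix $j,k,r$ as in Theorem 1, and let $0<\eta<1/2$.

For a probability measure $\nu'$ on $[0,r]$ put
$$Z(\nu')=\sum_{\ell\ge1}\ell^{-2}\Bigl|\hat\rho_{k\ell}-\int\lambda^{k\ell}\,d\nu'\Bigr|.$$
By Lemma 1, $\mathbb EZ(\nu)\le C_0/\sqrt n$ at the true $\nu$. Let $I_n$ be the set of values $Q_j(\nu')$ for which $Z(\nu')\le C_0/(\eta\sqrt n)$. The constraint is convex, so $I_n$ is an interval. We give it length zero if it is empty.

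**Theorem 3.**

*(a) The interval $I_n$ covers $Q_j$ with probability at least $1-\eta$ throughout $\mathcal C_r^+$. For all data its length is at most $(2+o(1))M_n$.*

*(b) If $\nu$ has finite support in $(0,r]$, in particular if $\rho_\ell=\rho^\ell$ with $0<\rho\le r$, then the expected length of $I_n$ is $O(n^{-1/2})$.*

*(c) For every $0<v<1$ there is a fixed sampler in $\mathcal C_r^+$ with $(1-v)r^\ell\le\rho_\ell\le r^\ell$ for all $\ell$, at which the following holds. Any intervals with coverage at least $1-\eta$ throughout $\mathcal C_r^+$ have expected length at least $c(\log n)^{-2j/k}(\log\log n)^{-2}$, for some $c>0$ and all large $n$.*

*Proof.* Coverage follows from Markov's inequality. Two measures satisfying the constraint have $|\Delta\rho_{k\ell}|\le C\ell^2/\sqrt n$. With $m=\lfloor(1-\epsilon)m_n\rfloor$, Lemma 3(a) then gives
$$|\Delta\tau_j|\le2E_m(G)+O(n^{-\epsilon^2/2}).$$
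The same argument makes $|\Delta\tau_k|$ polynomially small in $n$, because its integrand is analytic. Now $|\Delta Q_j|\le|\Delta\tau_j|+\|G\||\Delta\tau_k|$, and (a) follows on letting $\epsilon\to0$.

For (b) we use the Hermite interpolation argument from the classical theory of moment problems. Work with $x=\lambda^k$, let the atoms be $x_1,\dots,x_s>0$, and put $q(x)=\prod_i(x-x_i)^2$. Let the polynomial $p$ match $g(x)=(1+x^\alpha)/(1-x^\alpha)$ and its derivative at each atom. Since $g$ is bounded on $[0,a]$ and smooth near the atoms, $|g-p|\le Cq$ there. Both $g-p$ and $q$ vanish on the support of $\nu$. Hence
$$|\tau_j(\nu')-\tau_j(\nu)|\le\Bigl|\int p\,d(\nu'-\nu)\Bigr|+C\int q\,d(\nu'-\nu)\le C'\bigl(Z(\nu)+Z(\nu')\bigr).$$
The same holds for $\tau_k$, and taking expectations gives (b).

For (c), let $\nu_{0,s},\nu_{1,s}$ correspond to the measures in (6) with $m=2^s$. Take the Gaussian sampler for
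$$\nu=(1-v)\delta_r+v\sum_{s\ge1}\frac{\nu_{0,s}}{s(s+1)}.$$
Given $n$, choose $s$ with $2m_n\le2^s<4m_n$. Form a second sampler by replacing $\nu_{0,s}$ with $\nu_{1,s}$. Lemmas 2 and 3(b) give $\mathrm{TV}\to0$, while (4) and (6) give $|\Delta Q_j|\ge cs^{-2}2^{-2\alpha s}$. Under the first sampler, a valid interval contains both values of $Q_j$ with probability at least $1-2\eta-o(1)$. ∎

The last argument, applied to the pair in Theorem 1, shows that the constant $2$ in (a) cannot be improved. The sampler in (c) has autocorrelations between those of two AR(1) processes, with parameters $(1-v)r$ and $r$, as in Section 4 of Owen (2017).

## 6 Uneven thinning

Now let $S$ be a nonempty union of residue classes modulo $q$, and evaluate $f$ at the first $n$ positive times in $S$. The observed lags form the periodic set
$$D=\{d\ge1:d\in S-S\}.$$
The variance of the resulting average involves only lags in $D$. The difficult part of its efficiency is $\tau_1$, which we take as the target.

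The proof of Lemma 1, applied to pairs $(t,t+d)$ with $t$ in one residue class, gives $\mathbb E|\hat\rho_d-\rho_d|\le C\sqrt{d/n}$ for $d\in D$. The proof of Lemma 2, with $r$ in place of $a$, gives $\mathrm{TV}\le C\sqrt n\sum_{d\in D}|\Delta\rho_d|$. Constants may now depend on $S$.

If $D$ contains every lag, then summing the first $\log n/\log(1/r)$ estimates gives error $O(n^{-1/2}(\log n)^{3/2})$. This happens when $S$ consists of the multiples of $k$ together with one run of $k$ consecutive times per period, however long the period is.

For the other schedules, let $\Lambda$ be the set $\mathbb N$ of positive integers, or the odd ones, or the even ones. Let $\ell_0$ be the smallest member of $\Lambda\setminus D$, and let $\delta$ be the density of $D\cap\Lambda$ in $\mathbb N$. Define
$$\gamma(\Lambda)=2\ell_0\delta,$$
with $\gamma(\Lambda)=\infty$ if $\Lambda\subset D$.

We need some estimates for Müntz polynomials. The use of Blaschke products for this purpose follows Newman (1974), and part (b) below is classical (see DeVore and Lorentz, 1993, Chapter 11). Put $D_m=D\cap\Lambda\cap[1,m]$ and
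$$B_m(z)=\prod_{d\in D_m}\frac{d-z}{d+z}.$$

**Lemma 4.** *Suppose that $\delta>0$.*

*(a) For integers $\ell\ge h\ge1$ we have $|B_m(\ell)|\le(C\ell/m)^{2h\delta}$. If $\ell_0$ exists, then $|B_m(\ell_0)|\asymp m^{-2\ell_0\delta}$.*

*(b) For $\ell\ge1$, the uniform distance on $[0,1]$ from $\lambda^\ell$ to the span of $\{\lambda^d:d\in D_m\}$ is at most $|B_m(\ell)|$.*

*(c) There is a signed measure $\zeta$ on $[0,1]$, with total variation bounded independently of $m$, such that $\int\lambda^\ell\,d\zeta=\ell B_m(\ell)/(1+\ell)^3$ for all $\ell\ge0$.*

*Proof.* Every factor of $B_m(\ell)$ has absolute value at most $1$, and those with $d>\ell$ are at most $e^{-2\ell/d}$. By periodicity, the sum of $1/d$ over those factors is at least $\delta\log(m/\ell)-C$. So $|B_m(\ell)|\le\min(1,C\ell/m)^{2\ell\delta}$, which gives the first claim. At $\ell_0$ no factor vanishes, and the logarithm of each absolute value is $-2\ell_0/d+O(d^{-3})$. Together with $\sum_{d\in D_m}1/d=\delta\log m+O(1)$, this proves (a).

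By Müntz's distance formula there is a function $g(u)=u^{\ell-1/2}-\sum_{d\in D_m}c_du^{d-1/2}$ with $L^2[0,1]$ norm $(2\ell)^{-1/2}|B_m(\ell)|$. The function
$$2\ell\lambda^{-\ell}\int_0^\lambda u^{\ell-1/2}g(u)\,du$$
equals $\lambda^\ell$ minus a member of the span. By Cauchy–Schwarz its absolute value is at most $|B_m(\ell)|$, which proves (b).

The rational function $\Phi(z)=zB_m(z)/(1+z)^3$ vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $s(u)$ on $(0,\infty)$. Put $T=2\sum_{d\in D_m}1/d$. For real $y$, the function $e^{\mathrm iTy}B_m(\mathrm iy)$ has modulus one, and its derivative has modulus
$$2\sum_{d\in D_m}\frac{y^2}{d(d^2+y^2)}\le|y|\sum_{d\ge1}d^{-2}.$$
So $e^{\mathrm iTy}\Phi(\mathrm iy)$ and its derivative are $O(1/(1+|y|))$, uniformly in $m$. Plancherel's theorem gives $\int(1+(u-T)^2)s(u)^2\,du\le C$, and then $\int|s(u)|\,du\le C$ by Cauchy–Schwarz. Take $\zeta$ to be the image of $s(u)\,du$ under $\lambda=e^{-u}$. ∎

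**Theorem 4.** *Suppose that $D\ne\mathbb N$. The minimax expected absolute error for $\tau_1$ has exact order $(\log n)^{-\gamma}$, where*
$$\gamma=\gamma(\mathbb N)\ \text{ over }\mathcal C_r^+,\qquad\gamma=\min\bigl(\gamma(\mathrm{odd}),\gamma(\mathrm{even})\bigr)\ \text{ over }\mathcal C_r.$$

*Proof.* The set $D$ contains the multiples of $q$. So $\delta=0$ can occur only for the odd lags, when all of $D$ is even. In that case Gaussian AR(1) chains with parameters $r$ and $-r$ produce data with the same law. The minimax error over $\mathcal C_r$ is then of order one, as claimed. From here on $\delta>0$.

For the upper bound, apply Lemma 4(b) to each $(\lambda/r)^\ell$. This approximates $\sum_{\ell\in\Lambda}\lambda^\ell$ on $[0,r]$ by a polynomial with exponents in $D_m$, with error at most $\sum_{\ell\in\Lambda}r^\ell|B_m(\ell)|$. If $\Lambda\subset D$, this error is $O(r^m)$. Otherwise the terms with $\ell<\ell_0$ vanish for large $m$, and Lemma 4(a) makes it $O(m^{-\gamma(\Lambda)})$. When $\Lambda$ is a parity class, the same bound holds on $[-r,r]$ by symmetry.

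For either class of samplers we thus get a polynomial $1+\sum_{d\in D,\,d\le m}c_d\lambda^d$ within $O(m^{-\gamma})$ of $(1+\lambda)/(1-\lambda)$ on the allowed spectrum. It is bounded on $[0,r]$, so $\sum|c_d|\le Ce^{Cm}$ by (1) and Cauchy's estimate. Take $m=\lfloor c\log n\rfloor$ with $c$ small. Then $1+\sum c_d\hat\rho_d$ has expected error $O(m^{-\gamma}+n^{-1/4})$.

For the lower bound, take $\Lambda$ attaining $\gamma$ and $m=\lceil\log n/\log(1/r)\rceil$. Let $\zeta$ be as in Lemma 4(c). If $\Lambda$ is a parity class, replace $\zeta$ by its odd or even part on $[-1,1]$. That preserves the moments with order in $\Lambda$ and makes the others zero. Then rescale $\lambda$ to $r\lambda$.

The resulting measure has total mass zero and bounded variation. A fixed multiple of it is therefore a difference of two probability measures. These have $\Delta\rho_d=0$ for $d\in D$ with $d\le m$, and
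$$\Delta\tau_1=c\sum_{\ell\in\Lambda,\ \ell\ge\ell_0}\frac{r^\ell\,\ell\,B_m(\ell)}{(1+\ell)^3}.$$
By Lemma 4(a), the first term has exact order $m^{-\gamma}$ and the rest total $O(m^{-\gamma-2\delta})$.

By Carathéodory's theorem we may make both measures finitely supported without changing $\tau_1$ or the first $m$ moments. For $d>m$ we have $|\Delta\rho_d|\le2r^d$. Their Gaussian samplers thus have $\mathrm{TV}\le C\sqrt n\,r^m\to0$, and the two point bound completes the proof. ∎

Table 1 gives some examples. Evaluating in adjacent pairs triples the exponent over $\mathcal C_r^+$ without changing the cost. A periodic schedule that never evaluates two consecutive states has $\ell_0=1$ and $\delta<1$, so its exponent is below $2$.

| Gaps between evaluations | $\gamma$ over $\mathcal C_r^+$ | $\gamma$ over $\mathcal C_r$ |
|---|---|---|
| all equal to $k$, with $k$ even | $2/k$ | $0$ |
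| all equal to $k$, with $k$ odd | $2/k$ | $1/k$ |
| alternately $k$ and $k+1$ | $6/(2k+1)$ | $3/(2k+1)$ |
| alternately $1$ and $2k-1$ | $6/k$ | $2/k$ |

*Table 1: Exponents in the minimax rate $(\log n)^{-\gamma}$ for $\tau_1$, for $k\ge2$.*

## 7 Discussion

When the spectrum is nonnegative, the law of the thinned output determines the efficiency of every thinning factor. A finite run conveys that information at a logarithmic rate. Extrapolating from $\rho_k$ to $\rho_1=\rho_k^{1/k}$ therefore depends heavily on the AR(1) model. The interval in Section 5 shows how much the data support without it.

Storing the states would not change the lower bounds in Theorems 1 and 2, as long as $P$ and $f$ are unknown. To see this, give the two Gaussian samplers a common finite dimension, and transform their states to uniform points $z_t$ on a torus. Given keys $c_1,\dots,c_N$ in the torus, use the state $(u_t,z_t+c_{u_t})$, with the $u_t$ independent and uniform on $\{1,\dots,N\}$. For fixed keys this is a sampler in the same class with the same $y_t$. Now draw the keys independently and uniformly. Given that $u_1,\dots,u_{nk}$ are distinct, the states are independent of the $y_t$ and have the same law under both samplers. Letting $N\to\infty$ recovers the two point bound. A user who can run $P$ and evaluate $f$ can of course supply the missing lags directly.

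Our estimates use the bound $r$, and the interval also uses $\kappa$. We have not determined whether one estimate can attain the constant in Theorem 1 for all $r$ at once. For uneven schedules and for chains with negative eigenvalues, we have found the rates but not the constants.

## References

Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *Annals of Statistics*, 51. arXiv:2207.12705.

Bernstein, S. N. (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.*, 2:169–190.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

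DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statistical Science*, 7:473–483.

Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics*, 32:2223–2253.

Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica*, 63:767–804.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Newman, D. J. (1974). A general Müntz–Jackson theorem. *American Journal of Mathematics*, 96:340–345.

Owen, A. B. (2017). Statistically efficient thinning of a Markov chain sampler. *Journal of Computational and Graphical Statistics*, 26:738–744. arXiv:1510.07727.

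Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability*, 18.

Varga, R. S. and Carpenter, A. J. (1985). On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1:333–348.
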